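# A criterion for convergence of Weak Greedy Algorithms in each class of equivalent dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call two dictionaries equivalent if they generate equivalent norms $\sup_g|\langle f,g\rangle|$. Given a dictionary in a real Hilbert space of dimension at least two, we find an explicit condition on the weakness sequence that is necessary and sufficient for the Weak Greedy Algorithm to converge for all dictionaries equivalent to it. The same condition is necessary for weak convergence in this class, even on a dense set of elements. It depends only on a set of integers, the scale spectrum of the dictionary. Temlyakov's criterion corresponds to an infinite spectrum with bounded gaps. In every other case the new condition is strictly weaker.

## 1. INTRODUCTION

Temlyakov [T2] described the weakness sequences for which the Weak Greedy Algorithm (WGA) converges for all dictionaries at once. This paper gives such a description separately for each class of equivalent dictionaries, and shows that it also governs weak convergence. For the history of the algorithm see [T1].

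Let $H$ be a real Hilbert space with $\dim H\ge2$. A dictionary is a set $\mathcal D$ of unit vectors whose linear span is dense in $H$. Put $\|f\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle f,g\rangle|$. A weakness sequence is any sequence $\tau=\{t_n\}_{n\ge1}$ in $[0,1]$. We write $T_n:=t_1^2+\dots+t_n^2$.

**Weak Greedy Algorithm.** *Start from $f_0:=f$. At iteration $m\ge1$:*

1). *choose $\varphi_m\in\mathcal D$ that is admissible, meaning $|\langle f_{m-1},\varphi_m\rangle|\ge t_m\|f_{m-1}\|_{\mathcal D}$;*

2). *set $f_m:=f_{m-1}-\langle f_{m-1},\varphi_m\rangle\varphi_m$.*

Any infinite run is called a realization. The WGA *converges* for $\mathcal D$ if $\|f_m\|\to0$ for every $f$ and every realization. It *converges weakly* if $f_m\to0$ weakly for every $f$ and every realization.

Jones [J] proved convergence for constant positive $\tau$. Variable sequences were treated in [T1], [LT] and [GS]. In particular, for nonincreasing $\tau$ the criterion for all dictionaries is $\sum t_n/n=\infty$, see [LT]. Let $\mathcal V$ be the set of weakness sequences for which there are integers $0=q_0<q_1<\dots$ with

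$$\sum_{s\ge1}\frac{2^s}{q_s-q_{s-1}}<\infty,\qquad \sum_{s\ge1}2^{-s}T_{q_s}<\infty.\tag{1.1}$$

**Theorem A** ([T2]). *The WGA converges for all dictionaries in all Hilbert spaces if and only if $\tau\notin\mathcal V$.*

Novikov recently put this condition in closed form.

**Theorem B** ([N]). *One has $\tau\notin\mathcal V$ if and only if $\sum_n t_n^2(1+nT_n)^{-1/2}=\infty$.*

Borodin and Kopecká obtained a criterion for weak convergence along a subsequence.

**Theorem C** ([BK2]). *Zero is a partial weak limit of $\{f_m\}$ for all dictionaries, all $f$ and all realizations if and only if $\tau\notin\ell_2$.*

These theorems do not show how the criterion depends on the dictionary. Spivak and Temlyakov [ST, Problem 1] ask for criteria for a given dictionary, with $f$ in the closed absolutely convex hull $A_1(\mathcal D)$ of $\mathcal D$. The theorems also do not decide weak convergence for $\tau\in\mathcal V\setminus\ell_2$. We settle the second question, and the first one up to equivalence of dictionaries.

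Dictionaries $\mathcal D,\mathcal D'$ are *equivalent* if the norms $\|\cdot\|_{\mathcal D}$ and $\|\cdot\|_{\mathcal D'}$ are equivalent. For a fixed $\mathcal D$ put

$$p(f):=\|f\|_{\mathcal D},\qquad p^*(f):=\sup\{\langle f,h\rangle:\ p(h)\le1\}\in[0,\infty].$$

By the bipolar theorem, $p^*$ is the gauge of $A_1(\mathcal D)$. We have $p(f)\le\|f\|\le p^*(f)$ and $|\langle f,h\rangle|\le p^*(f)p(h)$. The *scale spectrum* of $\mathcal D$ is

$$\Sigma(\mathcal D):=\{j\in\mathbb Z_+:\ \text{some unit vector } x \text{ has } p(x)\le16\cdot2^{-j},\ p^*(x)\le16\cdot2^{j}\}.$$

It always contains $0$.

For an infinite set of integers $\Sigma=\{0=j_0<j_1<\dots\}$, let $\mathcal V(\Sigma)$ be the set of weakness sequences with

$$\sum_{k=0}^\infty\ \inf_{n\ge1}\Big(4^{-j_k}T_n+\frac{4^{j_{k+1}}}{n}\Big)<\infty.\tag{1.2}$$

For finite $\Sigma$, let $\mathcal V(\Sigma)$ be the set of square summable weakness sequences. Finally, for $e\in\mathcal D$ put

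$$\mathcal D_e:=\{g\in A_1(\mathcal D)+\mathbb Re:\ \|g\|=1\}.$$

Since $\mathcal D\subset\mathcal D_e\subset3A_1(\mathcal D)$, this is a dictionary equivalent to $\mathcal D$.

**Theorem 1.1.** *For every dictionary $\mathcal D$ and every weakness sequence $\tau$ the following are equivalent.*

(i) $\tau\notin\mathcal V(\Sigma(\mathcal D))$.

(ii) *The WGA converges for every dictionary equivalent to $\mathcal D$.*

(iii) *For every dictionary equivalent to $\mathcal D$, the elements $f$ for which all realizations satisfy $f_m\to0$ weakly are dense in $H$.*

*If $\Sigma(\mathcal D)$ is infinite, it is enough to test* (ii) *or* (iii) *on the single dictionary $\mathcal D_e$, for any $e\in\mathcal D$.*

**Remark 1.1.** Multiples of elements of $A_1(\mathcal D)$ are dense in $H$, and the WGA is homogeneous. So the criterion is unchanged if only $f\in A_1(\mathcal D)$ are considered.

The next theorem classifies the criteria that arise.

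**Theorem 1.2.** *Let $\Sigma,\Sigma'\subset\mathbb Z_+$ contain $0$.*

(a) $\mathcal V(\mathbb Z_+)=\mathcal V$.

(b) *$\mathcal V(\Sigma)\subset\mathcal V(\Sigma')$ if and only if $\sup_{j\in\Sigma}\operatorname{dist}(j,\Sigma')<\infty$.*

(c) *There is a compact dictionary $\mathcal D$ with $\mathcal V(\Sigma(\mathcal D))=\mathcal V(\Sigma)$.*

Thus Theorems 1.1 and 1.2 contain Theorem A. Condition (i) always follows from $\tau\notin\mathcal V$. It is strictly weaker unless the spectrum is infinite with bounded gaps.

The gain can be a power of $n$. If $0<\alpha<1/2$ and $j_k\le(1-2\alpha)j_{k+1}$ for infinitely many $k$, then $t_n=n^{-\alpha}$ suffices. Indeed, for such $k$ the $k$th term of (1.2) is at least $1$.

Let $d_n(\mathcal D):=\inf_{\dim E\le n}\sup_{g\in\mathcal D}\operatorname{dist}(g,E)$ be the Kolmogorov widths.

**Corollary 1.1.** (a) *The WGA converges weakly for all dictionaries if and only if $\tau\notin\mathcal V$. There is one compact dictionary with $d_n\le2^{-n}$ for which weak convergence fails for every $\tau\in\mathcal V$.*

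(b) *If $\liminf d_n(\mathcal D)^{1/n}=0$, then the WGA converges for $\mathcal D$ with some $\tau\in\mathcal V$.*

We also treat two classical dictionaries.

**Theorem 1.3.** (a) *For the bilinear dictionary $\Pi=\{u\otimes v:\|u\|=\|v\|=1\}$ in $\ell_2\otimes\ell_2$ itself, convergence and weak convergence of the WGA are each equivalent to $\tau\notin\mathcal V$.*

(b) *Let $\mathcal G\subset L_2(\mathbb R)$ consist of the Gaussians $g_\xi(s)=(2/\pi)^{1/4}\exp(-(s-\xi)^2)$, $|\xi|\le1$. The WGA converges for all dictionaries equivalent to $\mathcal G$ if and only if*

$$\sum_{k=0}^\infty\ \inf_{n\ge1}\Big(\frac{T_n}{4^kk!}+\frac{4^{k+1}(k+1)!}{n}\Big)=\infty.\tag{1.3}$$

*For $t_n=(\ln(n+2))^{-\beta}$, $\beta>0$, this means $\beta<3/2$, whereas $\tau\notin\mathcal V$ means $\beta\le1$.*

**Remark 1.2.** Condition (i) is sufficient for $\mathcal D$ itself, but its necessity concerns the equivalence class. This cannot be avoided. An infinite orthonormal basis has spectrum $\mathbb Z_+$, while the criterion for that basis alone is $\tau\notin\ell_2$, see [T1].

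Several ideas come from earlier work.

- Comparing the residual with the sum of the moduli of the coefficients goes back to [J] and [DT].
- Lemma 2.1 is a form of Moreau's decomposition [M].
- Turning a vector by many small projections is the idea of the Equalizer in [LT] and [T2].
- A finite spectrum corresponds to the case $\inf_{\|x\|=1}p(x)>0$ studied in [BK1].

Section 2 proves (i)⇒(ii), and Section 3 proves (iii)⇒(i). The implication (ii)⇒(iii) is trivial. Section 4 contains the remaining proofs.

## 2. PROOF OF CONVERGENCE

We first show that a vector cannot lie deep inside a gap of the spectrum.

**Lemma 2.1.** *Let $x\in H$ and $u>0$. Let $z$ be the point of the closed convex set $\{p\le u\}$ nearest to $x$, and put $h:=x-z$. Then*

$$p^*(z)\le2p^*(x),\qquad p^*(h)\le\frac{\|x\|^2}{4u}.$$

*Proof.* By the characterization of the nearest point, $z$ maximizes $\langle h,\cdot\rangle$ on $\{p\le u\}$. Hence $\langle h,z\rangle=up^*(h)$. Since $\langle h,z\rangle\le\langle x,z\rangle\le up^*(x)$, we get $p^*(h)\le p^*(x)$, and the first bound follows. The second follows from $4\langle h,z\rangle\le\|h+z\|^2$. ∎

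Call a pair $(\rho,L)$ *attainable* if some unit vector $x$ has $p(x)\le\rho$ and $p^*(x)\le L$. In that case $\rho L\ge1$.

**Lemma 2.2.** *Let $i\ge0$ and $j$ be integers. If $(2^{-i},2^j)$ is attainable, then $\Sigma(\mathcal D)\cap[i,j]\ne\emptyset$.*

*Proof.* We claim that for attainable $(\rho,L)$ and any $v>0$,

$$(v,4L)\quad\text{or}\quad(4\rho,1/v)\quad\text{is attainable.}\tag{2.1}$$

Apply Lemma 2.1 with $u=v/2$ to the corresponding unit vector $x$. If $\|z\|\ge1/2$, then $z/\|z\|$ gives the first pair. Otherwise $\|h\|>1/2$. In particular $z\ne x$, so $u<\rho$ and $p(h)\le2\rho$. Then $h/\|h\|$ gives the second pair.

Now let $\rho=2^{-i}$ and $L=2^j$, so that $j\ge i$. Suppose that neither $i$ nor $j$ belongs to $\Sigma(\mathcal D)$. Then $(8/L,4L)$ and $(16\rho,2/\rho)$ are not attainable.

By (2.1) with $v=8/L$, the pair $(4\rho,L/8)$ is attainable. Applying (2.1) to this pair with $v=\rho/2$, we see that $(\rho/2,L/2)$ is attainable. So we may replace $(i,j)$ by $(i+1,j-1)$. Attainability forces $i\le j$, so this process must stop, and it stops at a point of the spectrum. ∎

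Vectors with $p^*<\infty$ are dense in $H$, and $p$ is continuous. Hence Lemma 2.2 shows that $\Sigma(\mathcal D)$ is finite exactly when $\inf_{\|x\|=1}p(x)>0$.

*Proof of* (i)⇒(ii). Suppose that some realization for a dictionary equivalent to $\mathcal D$ does not converge. After scaling, $\|f_n\|\ge1$ for all $n$. Put

$$a_n:=|\langle f_{n-1},\varphi_n\rangle|,\qquad S_n:=a_1+\dots+a_n,\qquad S_0:=0.$$

Then $\sum a_n^2\le\|f\|^2$. By equivalence there is $C$ with

$$p^*(\varphi_n)\le C,\qquad a_n\ge C^{-1}t_np(f_{n-1}).\tag{2.2}$$

We must show that $\tau\in\mathcal V(\Sigma(\mathcal D))$. If the spectrum is finite, (2.2) gives $\tau\in\ell_2$ at once. So let it be infinite.

Choose $\tilde f$ with $\|\tilde f-f\|\le1/4$ and $p^*(\tilde f)<\infty$, and put $\tilde f_n:=f_n+\tilde f-f$. Then $p^*(\tilde f_n)\le p^*(\tilde f)+CS_n$.

Apply Lemma 2.1 to $\tilde f_n$ with $u=p(f_n)$. Since $f_n\in\{p\le u\}$, the nearest point satisfies $\|z-\tilde f_n\|\le1/4$, so $\|z\|\ge1/2$. Therefore the pair

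$$\big(2p(f_n),\ 4p^*(\tilde f)+4CS_n\big)$$

is attainable. By Lemma 2.2, the pair $(2^{-j_k-1},2^{j_{k+1}-1})$ is not. Together with (2.2), this gives $c>0$ and $k_1$ such that for $k\ge k_1$ and $n\ge1$,

$$S_{n-1}\le c\,2^{j_{k+1}}\ \Longrightarrow\ a_n\ge c\,t_n2^{-j_k}.\tag{2.3}$$

If $S_n$ is bounded, then (2.3) with one large $k$ gives $\tau\in\ell_2$. The $k$th term of (1.2) is then at most $4^{-j_k}\sum t_n^2$, so (1.2) holds.

Otherwise, let $n_k$ be the first $n$ with $S_n>c2^{j_{k+1}}$. Let $k(n)$ be the least $k\ge k_1$ with $n_k\ge n$. By (2.3),

$$\sum_{k\ge k_1}4^{-j_k}T_{n_k}=\sum_nt_n^2\sum_{k\ge k(n)}4^{-j_k}\le\frac43\sum_nt_n^24^{-j_{k(n)}}\le\frac4{3c^2}\sum_na_n^2<\infty.$$

Also $S_{n_{k-1}}\le c2^{j_k}+\|f\|$, so $S_{n_k}-S_{n_{k-1}}\ge\frac c42^{j_{k+1}}$ for large $k$. The Cauchy–Schwarz inequality gives

$$\frac{4^{j_{k+1}}}{n_k}\le\frac{16}{c^2}\sum_{n_{k-1}<n\le n_k}a_n^2,$$

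and the right side is summable in $k$. Hence (1.2) holds. ∎

## 3. CONSTRUCTION OF A COUNTEREXAMPLE

We make the residual follow a slowly moving target. The basic step works in any dictionary $\mathcal E$.

**Lemma 3.1.** *Let $h,Y\in H$, $t\in[0,1]$ and $\delta,\rho\ge0$. Let $Y'=Y+\kappa g_0$, where $g_0\in\mathcal E$, $|\kappa|\le\delta$ and $|\langle Y,g_0\rangle|\le\delta$. Suppose that some $g\in\mathcal E$ satisfies*

$$|\langle h,g\rangle|\ge t\|h\|_{\mathcal E},\qquad|\langle Y',g\rangle|\le\delta+t\rho.\tag{3.1}$$

*Then some WGA step with parameter $t$ takes $h$ to a vector $h'$ with*

$$\|h'-Y'\|^2\le\|h-Y\|^2+11\delta^2+2t^2\rho^2.$$

*Proof.* If $g_0$ is admissible, use it. The vectors $h'-Y'$ and $h-Y$ differ by a multiple of $g_0$, and $|\langle h'-Y',g_0\rangle|=|\langle Y',g_0\rangle|\le2\delta$. So the squared distance grows by at most $4\delta^2$.

Otherwise use $g$, and put $a:=\langle h,g\rangle$. Now $|\langle h,g_0\rangle|\le|a|$, so

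$$\|h-Y'\|^2\le\|h-Y\|^2+2\delta|a|+3\delta^2.$$

Moreover,

$$\|h'-Y'\|^2=\|h-Y'\|^2-a^2+2a\langle Y',g\rangle.$$

The total growth is at most $3\delta^2-a^2+2|a|(2\delta+t\rho)\le3\delta^2+(2\delta+t\rho)^2\le11\delta^2+2t^2\rho^2$. ∎

Let $I$ be a finite interval of iteration numbers, and put $T(I):=\sum_{n\in I}t_n^2$. We say that $x$ *can be carried to $x'$ during $I$ at price $c$* if, from every residual $h$, the iterations in $I$ can be performed so as to end at some $h'$ with

$$\|h'-x'\|^2\le\|h-x\|^2+c.$$

Prices add over consecutive intervals. For an infinite $\Sigma$ write $\sigma_k:=2^{-j_k}$.

**Ladder.** A ladder for $\Sigma$ in $\mathcal E$ is a sequence of unit vectors $x_k$, $k\ge5$, such that with some constant $C_1$ the following hold for all $\tau$, $k$ and $I$.

(L1) The vector $x_k$ can be carried to itself during $I$ at price $C_1\sigma_k^2T(I)$.

(L2) If $|I|\ge\sigma_{k+1}^{-2}$, then each of $x_k,x_{k+1}$ can be carried to the other during $I$ at price $C_1\big(\sigma_k^2T(I)+\sigma_{k+1}^{-2}/|I|\big)$.

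**Lemma 3.2.** *If $\Sigma(\mathcal D)$ is infinite, then $\mathcal D_e$ has a ladder for $\Sigma(\mathcal D)$.*

*Proof.* Let $P$ be the orthogonal projection onto $e^\perp$, and put $W:=PA_1(\mathcal D)$. This is a weakly compact, convex, symmetric subset of the unit ball, and

$$\mathcal D_e=\{\pm(1-\|w\|^2)^{1/2}e+w:\ w\in W\}.$$

For $h\in H$ consider on $W$ the function

$$\Phi(w):=|\langle h,e\rangle|(1-\|w\|^2)^{1/2}+\langle h,w\rangle.$$

It is concave and continuous, hence weakly upper semicontinuous. So it attains its maximum, which is $\|h\|_{\mathcal D_e}$, at some $w^*$. By concavity and $\Phi(0)\ge0$, we have $\Phi(tw^*)\ge t\Phi(w^*)$. Thus, for a suitable sign, $g=\pm(1-t^2\|w^*\|^2)^{1/2}e+tw^*$ is admissible. For every $Y'$ it satisfies

$$|\langle Y',g\rangle|\le|\langle Y',e\rangle|+t\,p(PY').$$

Hence (3.1) can be met whenever

$$|\langle Y',e\rangle|\le\delta,\qquad p(PY')\le\rho.\tag{3.2}$$

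For $k\ge5$ take a unit vector $v$ with $p(v)\le16\sigma_k$ and $p^*(v)\le16/\sigma_k$. Then $|\langle v,e\rangle|\le16\sigma_k\le1/2$. Therefore $x_k:=\pm Pv/\|Pv\|$ satisfies

$$x_k\perp e,\qquad p(x_k)\le40\sigma_k,\qquad p^*(x_k)\le20/\sigma_k.$$

Choose the signs successively so that $\langle x_k,x_{k+1}\rangle\ge0$. Lemma 3.1 with $Y=Y'=x_k$, $g_0=e$ and $\kappa=\delta=0$ gives (L1).

For (L2), let $x,x'$ be $x_k,x_{k+1}$ in either order. Put $L:=20/\sigma_{k+1}$, $N:=\lfloor|I|/2\rfloor$ and

$$u_i:=x+\frac iN(x'-x),\qquad y_i:=u_i/\|u_i\|,\qquad0\le i\le N.$$

Since $\|u_i\|\ge2^{-1/2}$ and $\|x'-x\|\le\sqrt2$, we have $p(y_i)\le60\sigma_k$ and

$$p^*(y_i-y_{i-1})\le\frac{p^*(u_i-u_{i-1})}{\|u_i\|}+p^*(u_{i-1})\Big|\frac1{\|u_i\|}-\frac1{\|u_{i-1}\|}\Big|\le\frac{6L}N=:\delta.$$

Thus $w_i:=(y_i-y_{i-1})/\delta\in W$. Put $c_i:=(1-\|w_i\|^2)^{1/2}$ and $g_i:=c_ie+w_i\in\mathcal D_e$. Move the target in two steps, first along $g_i$ and then along $e$:

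$$y_{i-1}\ \longrightarrow\ y_{i-1}+\delta g_i=y_i+\delta c_ie\ \longrightarrow\ y_i.$$

Because $y_{i-1}$ and $y_i$ are unit vectors orthogonal to $e$,

$$|\langle y_{i-1},g_i\rangle|=\frac{\|y_i-y_{i-1}\|^2}{2\delta}\le\delta.$$

So Lemma 3.1 and (3.2) apply to both steps with $\rho=60\sigma_k$. If $|I|$ is odd, spend the last iteration by (L1). The total price is at most $22N\delta^2+C\sigma_k^2T(I)$ with an absolute constant $C$. Since $N\ge|I|/3$, this proves (L2). ∎

To schedule the moves we regularize the near minimizers in (1.2).

**Lemma 3.3.** *Let $\Sigma$ be infinite and $\tau\in\mathcal V(\Sigma)$. There are positive multiples $N_k$ of $8$, defined for large $k$, such that $N_{k+1}\ge2N_k$ and the numbers*

$$\varepsilon_k:=\sigma_k^2T_{N_k}+\sigma_{k+1}^{-2}/N_k$$

*are summable.*

*Proof.* Choose $n_k$ so that both $\sigma_k^2T_{n_k}$ and $\eta_k:=\sigma_{k+1}^{-2}/n_k$ are summable. The sequence $\tilde\eta_k:=\sum_l2^{-|k-l|}\eta_l$ is summable, with $\tilde\eta_k\ge\eta_k$ and $\tilde\eta_{k+1}\le2\tilde\eta_k$. Hence $\nu_k:=\sigma_{k+1}^{-2}/\tilde\eta_k$ satisfies $\nu_k\le n_k$ and $\nu_{k+1}\ge2\nu_k$. Take $N_k:=8\lfloor\nu_k/8\rfloor$, which is at least $\nu_k/2$ for large $k$. ∎

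**Lemma 3.4.** *Let $\mathcal E$ have a ladder for $\Sigma$, and let $\tau\in\mathcal V(\Sigma)$. There is a unit vector $x$ such that every $f$ with $\|f-x\|\le1/2$ has a realization with $\langle f_n,x\rangle\ge1/4$ for infinitely many $n$.*

*Proof.* Take $N_k$ and $\varepsilon_k$ from Lemma 3.3, fix a large $k_0$, and put $x:=x_{k_0}$.

*The ascent.* Keep the target at $x$ during $(0,N_{k_0-1}]$. For each $k\ge k_0$, keep it at $x_k$ during $(N_{k-1},7N_k/8]$, and carry it to $x_{k+1}$ during $(7N_k/8,N_k]$. Property (L2) applies once $\varepsilon_k\le1/8$. The total price is at most $C\sum_{k\ge k_0}\varepsilon_k$, where $C$ depends only on $C_1$. Choose $k_0$ so that it is at most $1/8$.

*The returns.* For $K>k_0$ put

$$\gamma_k:=\sigma_k/\sigma_{k+1},\qquad\Gamma_K:=\sum_{k_0\le k<K}\gamma_k,\qquad\beta_K:=\varepsilon_K/\gamma_K.$$

Multiplying the two summands of $\varepsilon_K$ gives

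$$T_{N_K}/N_K\le\beta_K^2.\tag{3.3}$$

Since $\sum_K\gamma_K/\Gamma_K\ge\sum_K\ln(\Gamma_{K+1}/\Gamma_K)=\infty$ and $\sum_K\varepsilon_K<\infty$, we have

$$\liminf_{K\to\infty}\beta_K\Gamma_K=0.\tag{3.4}$$

Fix $K$ with $\beta_K\Gamma_K\le1/100$, and write $\beta:=\beta_K$. For $k_0\le k<K$ put

$$\ell_k:=\Big\lceil\frac1{100\beta\sigma_k\sigma_{k+1}}\Big\rceil=\Big\lceil\frac{\sigma_{k+1}^{-2}}{100\beta\gamma_k}\Big\rceil\ge\sigma_{k+1}^{-2}.$$

Consider the excursion

$$x_K\to x_{K-1}\to\dots\to x_{k_0}\to\dots\to x_{K-1}\to x_K,$$

in which each passage between $x_k$ and $x_{k+1}$ takes $\ell_k$ iterations. Its length is

$$2\sum_k\ell_k\le\frac{2}{50}\cdot\frac43\cdot\frac1{\beta\sigma_{K-1}\sigma_K}\le\frac18\cdot\frac{\sigma_{K+1}^{-2}}{\varepsilon_K}\le\frac{N_K}8.$$

So if it starts right after an iteration $m\in(N_K/2,5N_K/8]$, it fits inside the waiting period at $x_K$.

Average over these $N_K/8$ values of $m$. By (3.3), for the interval $I$ of any given passage, the average of $T(I)$ is at most $8\beta^2|I|$. Hence for some $m$ the price of the excursion is at most

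$$2C_1\sum_{k_0\le k<K}\big(8\sigma_k^2\beta^2\ell_k+\sigma_{k+1}^{-2}/\ell_k\big)\le202\,C_1\beta\,\Gamma_K.$$

By (3.4), we can insert such excursions for infinitely many $K$ at total extra price at most $1/8$. Each time the target is at $x$, we have $\|f_n-x\|^2\le1/4+1/4$. Thus $\langle f_n,x\rangle\ge1-2^{-1/2}>1/4$. ∎

*Proof of* (iii)⇒(i). Let $\tau\in\mathcal V(\Sigma(\mathcal D))$. If the spectrum is infinite, Lemmas 3.2 and 3.4 give a ball of elements $f$ for which weak convergence fails in $\mathcal D_e$. This also proves the last assertion of Theorem 1.1.

Suppose the spectrum is finite. Then $\tau\in\ell_2$, and $p$ is equivalent to the norm of $H$. Choose $0<\rho<1$ with $2\rho^2\sum t_n^2\le1/4$, and put

$$\mathcal E:=\{g:\ \|g\|=1,\ \|Pg\|\le\rho\}.$$

Since $\|h\|_{\mathcal E}\ge\rho\|h\|/2$, this dictionary is equivalent to $\mathcal D$.

Fix a unit vector $x\perp e$. Repeat the argument with $\Phi$, taking for $W$ the ball of radius $\rho$ in $e^\perp$. It gives, for every $h$ and $t$, an admissible $g$ with $|\langle x,g\rangle|\le t\rho$. By Lemma 3.1 with $Y=Y'=x$, $g_0=e$ and $\kappa=\delta=0$, every $f$ with $\|f-x\|\le1/2$ has a realization with $\|f_n-x\|^2\le1/2$ for all $n$. So (iii) fails, and Theorem 1.1 is proved. ∎

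## 4. COMPARISON OF THE CRITERIA AND EXAMPLES

*Proof of Theorem* 1.2(a). If (1.1) holds, take $n=q_{2k}$ in the $k$th term of (1.2), $k\ge1$. Conversely, take $N_k$ from Lemma 3.3. Put $q_{2k-1}:=3N_k/4$ and $q_{2k}:=N_k$ for large $k$, and $q_s:=s$ for the remaining $s$. For large $k$, both $q_{2k-1}-q_{2k-2}$ and $q_{2k}-q_{2k-1}$ are at least $N_k/4$. So (1.1) holds. ∎

*Proof of Theorem* 1.2(b). Denote the elements of $\Sigma'$ by $j'_0<j'_1<\dots$. Suppose every point of $\Sigma$ is within $d$ of $\Sigma'$. Square summable weakness sequences belong to every class $\mathcal V(\Sigma')$, so we may assume that $\Sigma$, and hence $\Sigma'$, is infinite.

Assign to each $l$ the largest $k$ with $j_k\le j'_l+d$. A point of $\Sigma'$ within $d$ of $j_{k+1}$ must exceed $j'_l$, so $j'_{l+1}\le j_{k+1}+d$. Summing over all $l$ assigned to a given $k$, we get for every $n$

$$\sum_l\Big(4^{-j'_l}T_n+\frac{4^{j'_{l+1}}}n\Big)\le2\cdot4^d\Big(4^{-j_k}T_n+\frac{4^{j_{k+1}}}n\Big).$$

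Hence $\mathcal V(\Sigma)\subset\mathcal V(\Sigma')$.

Now suppose the supremum is infinite. Choose $i_r\in\Sigma$, $r\ge1$, with $i_{r+1}\ge i_r+2$ and $\operatorname{dist}(i_r,\Sigma')\ge2r$. Put $t_n:=1$ if $0<n-4^{i_r+r}\le4^{i_r-r}$ for some $r$, and $t_n:=0$ otherwise.

For the indices $k$ with $i_r\le j_k<i_{r+1}$, use $n=4^{i_{r+1}+r+1}$ in (1.2). Then $T_n\le2\cdot4^{i_r-r}$, and these indices contribute at most $3\cdot4^{-r}$. So $\tau\in\mathcal V(\Sigma)$.

Since $\tau\notin\ell_2$, we are done if $\Sigma'$ is finite. Otherwise let $j'_l<i_r<j'_{l+1}$. For $n\le2\cdot4^{i_r+r}$ we have $4^{j'_{l+1}}/n\ge4^r/2$. For larger $n$ we have $4^{-j'_l}T_n\ge4^r$. The terms of the series for $\Sigma'$ are therefore unbounded, so $\tau\notin\mathcal V(\Sigma')$. ∎

The following lemma computes spectra.

**Lemma 4.1.** *Let $\sigma_0=1$ and $0<\sigma_{k+1}\le\sigma_k/2$. Suppose $u_k,v_k\in H$ satisfy $\langle u_k,v_k\rangle=1$ and*

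$$p(u_k),\quad p^*(v_k),\quad\sigma_k\|u_k\|,\quad\|v_k\|/\sigma_k\ \le\ C.$$

*Suppose also that $g=\sum_k\langle g,u_k\rangle v_k$ for all $g\in\mathcal D$. Then $\Sigma(\mathcal D)$ is at finite Hausdorff distance from $\{\log_2(1/\sigma_k):k\ge0\}$.*

*Proof.* By linearity and dominated convergence, the expansion holds for all $x$ with $p^*(x)<\infty$. For such a unit vector and any $k$, splitting the sum after $l=k$ gives

$$1=\sum_l\langle x,u_l\rangle\langle x,v_l\rangle\le2C^2\big(p(x)/\sigma_k+p^*(x)\sigma_{k+1}\big).$$

So if $j\in\Sigma(\mathcal D)$ and $\sigma_{k+1}<2^{-j}\le\sigma_k$, then $2^{-j}$ is within a fixed factor of $\sigma_k$ or of $\sigma_{k+1}$.

Conversely, let $x:=v_k/\|v_k\|$, and let $y$ be its orthogonal projection onto $\mathbb Ru_k$. Since $1\le\|u_k\|\|v_k\|\le C^2$,

$$\|x-y\|^2\le1-C^{-4},\qquad p(y)\le C^2\sigma_k,\qquad p^*(x)\le C^2/\sigma_k.$$

Lemma 2.1 with $u=p(y)$ gives $z$ with $\|z\|\ge1-(1-C^{-4})^{1/2}$. Hence $(C'\sigma_k,C'/\sigma_k)$ is attainable, with $C'$ independent of $k$. Lemma 2.2, or the point $0$ for small $k$, now gives an element of the spectrum at bounded distance from $\log_2(1/\sigma_k)$. ∎

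*Proof of Theorem* 1.2(c). For finite $\Sigma$ take an orthonormal basis of $\mathbb R^2$. For infinite $\Sigma$, let $\{b_k\}_{k\ge0}$ be an orthonormal basis of $\ell_2$ and put $\sigma_k=2^{-j_k}$. The dictionary

$$\mathcal D:=\{b_0\}\cup\{(1-\sigma_k^2)^{1/2}b_0+\sigma_kb_k:\ k\ge1\}\tag{4.1}$$

is compact. Lemma 4.1 applies with $u_k=b_k/\sigma_k$ and $v_k=\sigma_kb_k$. It remains to use part (b). ∎

*Proof of Corollary* 1.1. (a) Sufficiency follows from Theorems 1.1 and 1.2. For necessity take (4.1) with $\sigma_k=2^{-k}$, and let $e=b_0$. The dictionary $\mathcal D_e$ is compact. For $n\ge1$ it lies within $2^{-n}$ of $\operatorname{span}\{b_0,\dots,b_{n-1}\}$. By Theorem 1.1, weak convergence fails for $\mathcal D_e$ whenever $\tau\in\mathcal V$.

(b) By Theorems 1.1 and 1.2, it suffices to show that the spectrum cannot be infinite with all gaps at most some $D$. Suppose it is, and let $x_r$ be a unit vector witnessing $j_{11r}\in\Sigma(\mathcal D)$. For $r<s$,

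$$|\langle x_r,x_s\rangle|\le p^*(x_r)p(x_s)\le2^{8-11(s-r)}.$$

Hence $\|\sum c_rx_r\|^2\ge\frac14\sum c_r^2$. It follows that $p^*(x)\le2^{6+11Dn}\|x\|$ on $\operatorname{span}\{x_0,\dots,x_n\}$.

If $\dim E\le n$, this span contains a unit vector $x\perp E$. Then

$$\sup_{g\in\mathcal D}\operatorname{dist}(g,E)\ge p(x)\ge1/p^*(x)\ge2^{-6-11Dn},$$

which contradicts the assumption on $d_n(\mathcal D)$. ∎

*Proof of Theorem* 1.3(a). By Theorems 1.1 and 1.2 and Lemma 3.4, it suffices to construct a ladder for $\mathbb Z_+$ in $\Pi$. We regard elements of $H$ as Hilbert–Schmidt matrices, so that $\|h\|_\Pi$ is the operator norm.

Let $u,v$ be top singular vectors of $h$, and let $Y'$ have finite rank. Choose a unit vector $v'$ orthogonal to $v$ and to the rows of $Y'$. Then $g:=u\otimes(tv+(1-t^2)^{1/2}v')$ satisfies (3.1) for any $\rho\ge\|Y'\|_\Pi$.

With an orthonormal basis $\{b_i\}$, put

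$$x_k:=2^{-k}\sum_{i=1}^{4^k}b_i\otimes b_i.$$

Lemma 3.1 with $\kappa=\delta=0$ and any $g_0\in\Pi$ orthogonal to $x_k$ gives (L1).

For (L2), group the indices into quadruples $i_r=i+(r-1)4^k$, $1\le r\le4$, where $1\le i\le4^k$. In each corresponding diagonal block, first rotate

$$2^{-k}b_{i_1}\otimes b_{i_1}\quad\text{to}\quad2^{-k-1}(b_{i_1}+\dots+b_{i_4})\otimes b_{i_1}.$$

Then, for $r=2,3,4$, rotate $2^{-k-1}b_{i_r}\otimes b_{i_1}$ to $2^{-k-1}b_{i_r}\otimes b_{i_r}$. These $4^{k+1}$ rotations take $x_k$ to $x_{k+1}$.

Each rotation has angle at most $\pi/2$. It takes place in a plane that is orthogonal to the rest of the target and whose unit vectors all belong to $\Pi$. Every block keeps its Hilbert–Schmidt norm, so the operator norm of the target never exceeds $2^{-k}$.

Replace each rotation by $N:=\lfloor|I|/4^{k+1}\rfloor\ge1$ equal chords. Their length is at most $\delta:=2^{1-k}/N$. For a chord $Y'=Y+\kappa g_0$ we have $\|Y'\|=\|Y\|$, so $|\langle Y,g_0\rangle|=|\kappa|/2$. Apply Lemma 3.1 to each chord, and (L1) to the unused iterations. The total price is at most

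$$176/N+2\cdot4^{-k}T(I)\le352\cdot4^{k+1}/|I|+2\cdot4^{-k}T(I).$$

The reverse passage is treated in the same way. ∎

*Proof of Theorem* 1.3(b). The generating function of the Hermite polynomials gives

$$\exp(\xi^2/2)\,g_\xi=\sum_{m\ge0}\frac{\xi^m}{\sqrt{m!}}\,b_m,$$

where $\{b_m\}$ is the orthonormal basis of rescaled Hermite functions. For $x\in H$, the entire function $F_x(\xi):=\exp(\xi^2/2)\langle x,g_\xi\rangle$ therefore determines $x$. In particular, $\mathcal G$ is a dictionary.

Define $u_k$ by requiring $F_{u_k}$ to be the Chebyshev polynomial of degree $k$. Define $v_k$ by requiring $\langle x,v_k\rangle$ to be the $k$th Chebyshev coefficient of $F_x$ on $[-1,1]$. Then $\langle u_k,v_k\rangle=1$, $p(u_k)\le1$ and $p^*(v_k)\le4$. Put $\sigma_k:=2^{-k}(k!)^{-1/2}$.

For $k\ge1$, the only nonzero coordinates of $u_k$ are those with $m=k-2i$. Their moduli are

$$2^{k-2i-1}\frac{k\,(k-i-1)!}{i!\sqrt{(k-2i)!}}\le\frac{4^{-i}}{i!\,\sigma_k},$$

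because $k\le2(k-i)$ and $(k-i)!^2\le k!\,(k-2i)!$. Also $u_0=b_0$.

The only nonzero coordinates of $v_k$ are those with $m=k+2i$. Their moduli are at most

$$\frac{2^{1-m}}{\sqrt{m!}}\binom mi\le\frac{2^{1-i}}{i!}\,\sigma_k,$$

because $k!\,(k+2i)!/(k+i)!^2\le\binom{2i}i\le4^i$.

Thus $\|u_k\|\le C/\sigma_k$ and $\|v_k\|\le C\sigma_k$. The Chebyshev expansion of $F_x$ gives $g_\xi=\sum_k\langle g_\xi,u_k\rangle v_k$. Lemma 4.1, Theorem 1.2(b) and Theorem 1.1 now yield the criterion (1.3).

Finally, let $t_n=(\ln(n+2))^{-\beta}$, so that $T_n\asymp nt_n^2$. We have $\sigma_k/\sigma_{k+1}=2\sqrt{k+1}$ and $\ln(1/\sigma_k)\asymp k\ln k$. We claim that the $k$th term of (1.3) has order $k^{1/2}(k\ln k)^{-\beta}$.

For the upper bound take $n\asymp(k\ln k)^\beta/(\sigma_k\sigma_{k+1})$. For $n\le\sigma_{k+1}^{-4}$, the lower bound follows from the inequality of arithmetic and geometric means. For larger $n$ and large $k$, the summand $\sigma_k^2T_n$ alone exceeds this order.

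So (1.3) holds exactly when $\beta<3/2$. By the criterion of [LT] for nonincreasing sequences, $\tau\notin\mathcal V$ exactly when $\beta\le1$. ∎

## REFERENCES

[BK1] P.A. Borodin and E. Kopecká, *Alternating projections, remotest projections, and greedy approximation*, arXiv:1911.06176.

[BK2] P.A. Borodin and E. Kopecká, *Convergence of remote projections onto convex sets*, arXiv:2312.17574.

[DT] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms*, Advances in Computational Mathematics **5** (1996), 173–187.

[GS] D. Gorbachev and A. Solodov, *New conditions for the convergence of a weak greedy algorithm*, Mathematical Notes **116** (2024), 566–570.

[J] L. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, The Annals of Statistics **15** (1987), 880–882.

[LT] E.D. Livshitz and V.N. Temlyakov, *On the convergence of a weak greedy algorithm*, Trudy Mat. Inst. Steklova **232** (2001), 236–247.

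[M] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.

[N] M. Novikov, *A closed-form convergence criterion for the weak greedy algorithm*, arXiv:2606.14467.

[ST] A.S. Spivak and V.N. Temlyakov, *On weak greedy algorithms*, arXiv:2604.26064.

[T1] V.N. Temlyakov, *Weak greedy algorithms*, Advances in Computational Mathematics **12** (2000), 213–227.

[T2] V.N. Temlyakov, *A criterion for convergence of weak greedy algorithms*, Advances in Computational Mathematics **17** (2002), 269–280.
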